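# SHARP TRUNCATION LEVELS FOR STEIN-TYPE ESTIMATORS OF A NORMAL MEAN WITH UNKNOWN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

> A normal mean vector of dimension $p\ge3$ is to be estimated under a fixed quadratic loss. The covariance matrix is unknown, and a Wishart matrix on $n\ge p+2$ degrees of freedom is available. Berger, Bock, Brown, Casella and Gleser (1977) conjectured that their minimax estimator is improved by truncating its shrinkage function at 1, as in the positive-part James–Stein rule. We show that this is true for $p=3$ and false for every $p\ge4$. The smallest level at which truncation always improves their estimator is $p-2$. For the wider class of Gleser (1979) it is $p$. Here "always" refers to an explicit interval of shrinkage constants. The interval contains those of both papers and, if $n\ge p+3$, every constant for which the 1977 estimator is minimax.

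*AMS subject classifications.* Primary 62C20; secondary 62C15, 62H12.

*Key words and phrases.* Positive-part estimator, minimax, quadratic loss, unknown covariance matrix, Wishart distribution.

## 1. Introduction.

Let $X\sim N_p(\theta,\Sigma)$ and $W\sim W_p(n,\Sigma)$ be independent, with $\theta$ and the positive definite matrix $\Sigma$ unknown. Throughout, $p\ge3$ and $n\ge p+2$. Given a positive definite matrix $Q$, the risk of an estimator $\delta$ is

$$\mathcal R(\delta)=E[(\delta-\theta)'Q(\delta-\theta)]/\operatorname{tr}(Q\Sigma).$$

Write $T=X'W^{-1}X$, $n^*=n-p-1$ and $m=n-p+1$, and let $\lambda_1(\cdot)$ denote the smallest characteristic root. We study the estimators

$$\delta^g=X-g(T)\,\lambda_1(QW)\,Q^{-1}W^{-1}X, \tag{1.1}$$

where $g\ge0$ is measurable and $tg(t)$ is bounded. To *truncate* $\delta^g$ *at level* $K>0$ is to replace $g$ by $g\wedge K=\min(g,K)$.

Berger, Bock, Brown, Casella and Gleser (1977) introduced the estimator $\delta_c$ given by

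$$g(t)=\kappa/t,\qquad \kappa=c/n^*,$$

and proved it minimax for $c$ up to a constant $c_{n,p}$, which they evaluated by simulation. To remove its singularity they proposed its truncation at level 1, denoted $\delta_c^*$, and conjectured that $\delta_c^*$ dominates $\delta_c$ [see Gleser (1979), Equation (1.3)]. The level 1 is a natural choice. The smallest root of the matrix multiplying $X$ in (1.1) is $1-g(T)$, so $g\le1$ says exactly that no principal component has its sign reversed.

Gleser (1979) embedded $\delta_c$ and $\delta_c^*$ in the class $\delta_{k,h}$ given by $g=kh/n^*$. Here $h$ is absolutely continuous and nonincreasing, and $th(t)$ is nondecreasing with supremum 1. He proved minimaxity for $k$ up to a constant $k_{n,p}\le c_{n,p}$. Berger and Haff (1983) and Gleser (1986) found further minimax classes. These are comparisons with $X$, and we know of no work that decides the comparison of $\delta_c^*$ with $\delta_c$.

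When $\Sigma$ is known, taking positive parts separately in each canonical coordinate is an improvement [Baranchik (1964), Berger and Bock (1976); see also Tan (2015), Section 3.2]. That argument uses the principal axes of $\Sigma$, and its conclusion concerns a different operation from truncating the scalar $g$.

We find the levels at which truncation works. Put

$$t^*=\frac23\ \text{ if } m=3,\qquad t^*=\frac{16}{5m}\ \text{ if } m\ge4,$$

and consider the interval

$$0<c\le(p-2)\,n^*t^*. \tag{1.2}$$

Section 4 shows that (1.2) contains $(0,c_{n,p}]$ and, when $n\ge p+3$, every $c>0$ for which $\delta_c$ is minimax.

**THEOREM 1.1.** *Let $c$ satisfy* (1.2), *and let $\kappa=c/n^*$.*

(a) *Truncating $\delta_c$ at any level $K\ge p-2$ strictly lowers its risk at every $(\theta,\Sigma)$.*

(b) *Let $K\ge p$. Suppose that $0\le g(t)\le\kappa/t$ and that $g>K$ on a set of positive measure. Then truncating $\delta^g$ at level $K$ strictly lowers its risk at every $(\theta,\Sigma)$.*

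Part (b) covers Gleser's class, and needs neither smoothness nor monotonicity of $g$. Both levels are best possible, for every $n$, $p$ and $Q$.

**THEOREM 1.2.** (a) *Let $0<K<p-2$. For all sufficiently small $c>0$, truncating $\delta_c$ at level $K$ raises its risk at some $(\theta,\Sigma)$.*

(b) *Let $0<K<p$. For all sufficiently small $k>0$ there is a $\delta_{k,h}$ whose risk at some $(\theta,\Sigma)$ is raised by truncation at level $K$.*

(c) *Let $\kappa=c/n^*$, where*

$$0<c\le 2(p-2)n^*/(n-p+3). \tag{1.3}$$

*If $0\le g(t)\le\kappa/t$ and $\mathcal R(\delta^g)\le\mathcal R(\delta_c)$ for all $(\theta,\Sigma)$, then*

$$\sup_t g(t)>\max\{(p-2)/2,\ p-3-\kappa\}.$$

The interval (1.3) corresponds to the familiar James–Stein range for unknown $\Sigma$, and it contains every value of $k_{n,p}$ tabulated by Gleser. Suppose that $p\ge4$ and that $c$ lies in this interval. By (c), any $\delta_{k,h}$ with $k\le c$ that dominates $\delta_c$ must reverse the sign of a principal component near the origin.

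**COROLLARY 1.3.** *If $p=3$, then $\delta_c^*$ dominates $\delta_c$ for $0<c\le c_{n,3}$. If also $n\ge6$, it does so for every $c>0$ such that $\delta_c$ is minimax. If $p\ge4$, then $\delta_c^*$ fails to dominate $\delta_c$ for every $c$ satisfying* (1.3).

## 2. Proof of Theorem 1.1.

We use three standard facts.

* *Chebyshev's inequality.* A nondecreasing and a nonincreasing function of the same real random variable have nonpositive covariance [Gleser (1979), Lemma 2.2].
* *Anderson's* (1955) *inequality.* If $\xi$ is a centered normal vector, $v$ a fixed vector and $\mathcal C$ a symmetric convex set, then $P(\xi+yv\in\mathcal C)$ is nonincreasing in $y\ge0$.
* *The partitioned Wishart law.* Let $M\sim W_p(\nu,I)$ be partitioned after its first row and column. Put $l=M_{22}^{-1/2}M_{21}$ and $s=M_{11}-|l|^2=1/(M^{-1})_{11}$. Then $s\sim\chi^2_{\nu-p+1}$, $l\sim N_{p-1}(0,I)$ and $M_{22}\sim W_{p-1}(\nu,I)$ are independent [Gleser (1979), Lemma 2.1].

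The idea of combining the first and third facts to handle the smallest root is taken from Gleser's paper.

After multiplying $X$ by $Q^{1/2}$, and transforming $W$ accordingly, we may assume from now on that $Q=I$. Put

$$\lambda=\lambda_1(W),\qquad J=\lambda^2X'W^{-2}X\le\lambda T.$$

Since $\lambda/T\le(\operatorname{tr}W)^2/|X|^2$, every estimator (1.1) has finite risk. Let $f=(g-K)_+$ and $q=(g+K)/2$. Expanding the two losses gives

$$\Delta:=\tfrac12(\operatorname{tr}\Sigma)\,[\mathcal R(\delta^g)-\mathcal R(\delta^{g\wedge K})]=E\big[f(T)\{q(T)J-\lambda T+\lambda\,\theta'W^{-1}X\}\big]. \tag{2.1}$$

We must show that $\Delta>0$. In both parts of the theorem, $f(t)>0$ implies that $t\le t^*\le4/5$ and $q(t)\ge K\ge p-2$.

Choose $C$ with $CC'=\Sigma$ and $C^{-1}\theta=\eta e_1$, where $\eta\ge0$ and $e_1$ is the first coordinate vector. Set $F=C^{-1}$, $Y=FX$ and $V=FWF'$. Then

$$Y\sim N_p(\eta e_1,I),\qquad V\sim W_p(n,I),\qquad \theta'W^{-1}X=\eta(V^{-1}Y)_1 .$$

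Let $E_0$ denote expectation when $\eta=0$, with $C$ held fixed. Let $E_j$ denote expectation under the law whose density relative to that one is proportional to $Y_1^{2j}$.

As in the classical treatment of the James–Stein estimator, we expand the likelihood ratio $\exp(\eta Y_1-\eta^2/2)$ in a power series. Terms that are odd in $Y$ drop out, and

$$\Delta=e^{-\eta^2/2}\sum_{j\ge0}\frac{\eta^{2j}E_0Y_1^{2j}}{(2j)!}\,\Delta_j,\qquad
\Delta_j=E_j\Big[f(T)\Big\{q(T)J-\lambda T+2j\lambda\frac{(V^{-1}Y)_1}{Y_1}\Big\}\Big]. \tag{2.2}$$

The bound $e^{\eta|Y_1|}\le e^{\eta Y_1}+e^{-\eta Y_1}$ justifies termwise integration. It is enough to prove that $\Delta_0>0$ and that $\Delta_j\ge0$ for $j\ge1$. Fix $j$, and write

$$d=p+2j,\qquad N=d+m=n+1+2j.$$

Let $S=V+YY'=RR'$, where $R$ is lower triangular with positive diagonal. Since $Y'S^{-1}Y=T/(1+T)$, we can write $R^{-1}Y=[T/(1+T)]^{1/2}u$ with $|u|=1$.

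**LEMMA 2.1.** *Under $E_j$, the variables $S$, $u$ and $T$ are independent. The law of $S$ is $W_p(n+1,I)$ weighted by $S_{11}^j$. The law of $u$ is uniform weighted by $u_1^{2j}$. The density of $T$ is proportional to $t^{d/2-1}(1+t)^{-N/2}$.*

PROOF. This is a classical change of variables. Put $w=R^{-1}Y$. Passing from $(V,Y)$ to $(S,w)$ introduces the Jacobian $(\det S)^{1/2}$, and $\det V=(1-|w|^2)\det S$. Under $E_0$ the density of $(S,w)$ is therefore proportional to

$$(\det S)^{(n-p)/2}e^{-\operatorname{tr}S/2}\,(1-|w|^2)^{m/2-1}.$$

Now multiply by $Y_1^{2j}=S_{11}^j|w|^{2j}u_1^{2j}$. □

When $T=t$ we have

$$V^{-1}=(R')^{-1}(I+tuu')R^{-1},\qquad V^{-1}Y=[t(1+t)]^{1/2}(R')^{-1}u. \tag{2.3}$$

Put $G=R^{-1}F$ and $\lambda_0=\lambda_1(CSC')=\|G\|^{-2}$, where $\|\cdot\|$ is the operator norm. Both depend on $S$ alone. By (2.3),

$$\lambda^{-1}=\|G'G+t\,G'uu'G\|,\qquad J=\lambda^2t(1+t)|G'u|^2. \tag{2.4}$$

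Let $B_d$ have the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ distribution, and define

$$\alpha_d(t)=E\frac{(1+t)B_d}{(1+tB_d)^2},\qquad \beta_d(t)=E\frac1{1+tB_d}.$$

**LEMMA 2.2.** *We have $\lambda_0/(1+T)\le\lambda\le\lambda_0$. For $0<t\le1$,*

$$E_j[J\mid T=t]\ge t\alpha_d(t)\,E_j\lambda_0,\qquad E_j[\lambda\mid T=t]\le\beta_d(t)\,E_j\lambda_0.$$

PROOF. Let $a$ be a unit eigenvector of $GG'$ for its largest root, and put $B=(a'u)^2$. Evaluating the quadratic form in (2.4) in the direction $G'a$ gives $\lambda^{-1}\ge(1+tB)/\lambda_0$. The triangle inequality gives

$$\lambda^{-1}\le\lambda_0^{-1}+t|G'u|^2\le(1+t)/\lambda_0.$$

Hence $\lambda=\lambda_0/(1+t\tilde B)$ for some $\tilde B\in[B,1]$, and $|G'u|^2\ge\tilde B/\lambda_0$. For $t\le1$ the function $x/(1+tx)^2$ increases on $[0,1]$. Therefore

$$\lambda\le\frac{\lambda_0}{1+tB},\qquad J\ge\lambda_0\frac{t(1+t)\tilde B}{(1+t\tilde B)^2}\ge\lambda_0\frac{t(1+t)B}{(1+tB)^2}. \tag{2.5}$$

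It remains to show that, given $S$, the variable $B$ is stochastically at least as large as $B_d$. Write $u=\pm B^{1/2}a+(1-B)^{1/2}v$ with $v\perp a$. When $u$ is uniform, the sign, $v$ and $B$ are independent, and $B$ has the law of $B_p$. The conditional mean of $u_1^{2j}$ given $B$ is then a nonnegative combination of the terms $B^i(1-B)^{j-i}$, $0\le i\le j$. So under $E_j$ the law of $B$ is a mixture of the laws $\mathrm{Beta}(\frac12+i,\frac{d-1}2-i)$. Each of these is stochastically at least as large as that of $B_d$. □

The next lemma controls the last term of (2.2), uniformly in $\Sigma$.

**LEMMA 2.3.** *Let $j\ge1$ and $\varepsilon=\frac13\{(p-1)/[j(m-1)]\}^{1/2}$. For almost every $t$,*

$$E_j\Big[\lambda\frac{(V^{-1}Y)_1}{Y_1}\,\Big|\,T=t\Big]\ge\frac{1-\varepsilon t}{N}\,E_j\lambda_0. \tag{2.6}$$

PROOF. We first show that the left side is nonnegative. Fix $V$, with roots $v_i$. Let $z_i$ and $w_i$ be the coordinates of $Y$ and $e_1$ in an orthonormal eigenbasis of $V$. Changing the signs of the $z_i$ preserves $\lambda$, $T$ and the law of $Y$ under $E_0$. Moreover,

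$$Y_1^{2j-1}(V^{-1}Y)_1=\Big(\sum w_iz_i\Big)^{2j-1}\sum w_iz_i/v_i$$

is a polynomial in the $w_iz_i$ with nonnegative coefficients. Averaging over signs leaves only monomials that are even in each variable, and these are nonnegative. We may therefore assume that $\varepsilon t<1$.

Partition $R$ into blocks $R_{11}$, $r$ and $R_{22}$, where $r$ is the column below $R_{11}$. Put $b=-R_{22}^{-1}r$, so that $R^{-1}e_1=R_{11}^{-1}(1,b')'$. By (2.3),

$$\frac{(V^{-1}Y)_1}{Y_1}=\frac{(1+t)Z}{S_{11}},\qquad Z=1+\frac{(u_2,\dots,u_p)\,b}{u_1}.$$

Since $\lambda_0\le(1+t)\lambda\le(1+t)\lambda_0$, we have $(1+t)\lambda Z\ge\lambda_0(Z-tZ_-)$, where $Z_-=\max(-Z,0)$.

Given $S$, the mean of $Z$ is 1, and the mean of $Z_-$ is at most $\frac12|b|\,E_j|u_2/u_1|$. The ratio $u_2/u_1$ is distributed as a standard normal variable divided by an independent $\chi_{2j+1}$. Thus $\frac12E_j|u_2/u_1|$ equals $1/\pi$ if $j=1$, and is at most $[2\pi(2j-1)]^{-1/2}$ if $j\ge2$. In both cases it is at most $1/(3\sqrt j)$. The left side of (2.6) is consequently at least

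$$E_j\Big[\frac{\lambda_0}{S_{11}}\Big(1-\frac{t|b|}{3\sqrt j}\Big)\Big].$$

The lemma will follow from the two inequalities

$$E_j\frac{\lambda_0|b|}{S_{11}}\le\Big(\frac{p-1}{m-1}\Big)^{1/2}E_j\frac{\lambda_0}{S_{11}},\qquad E_j\frac{\lambda_0}{S_{11}}\ge\frac{E_j\lambda_0}{N}. \tag{2.7}$$

For the first, apply the partitioned Wishart law to $S$. Since $1+|b|^2=S_{11}(S^{-1})_{11}$, we have $|b|^2=|l|^2/s$, while $S_{11}=s+|l|^2$. It follows that $|b|$, $S_{11}$, $l/|l|$ and $S_{22}$ are independent, and that $E|b|^2=(p-1)/(m-1)$. The weight $S_{11}^j$ affects neither statement.

Fix $S_{11}$ and $S_{22}$. Then $S$ is affine in $l$, so $\lambda_0=\lambda_1(CSC')$ is concave in $l$. Its average over the direction of $l$ is therefore nonincreasing in $|l|$, whereas $|b|$ increases with $|l|$. Chebyshev's inequality, together with $E|b|\le(E|b|^2)^{1/2}$, gives the first part of (2.7).

For the second, use Bartlett's decomposition: under $E_j$ the blocks $R_{11}$, $r$ and $R_{22}$ are independent, with $R_{11}^2=S_{11}\sim\chi^2_N$ and $r\sim N_{p-1}(0,I)$. Write $FF'=LL'$ with $L$ lower triangular. Fix $R_{22}$ and define

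$$\nu(z,x)=\left\|\begin{pmatrix}L_{11}&0\\ R_{22}^{-1}z& xR_{22}^{-1}L_{22}\end{pmatrix}\right\| .$$

Multiplying out $R_{11}R^{-1}L$ shows that

$$\lambda_0/S_{11}=\nu(R_{11}L_{21}-L_{11}r,\ R_{11})^{-2}.$$

The function $\nu$ is convex. It is also even in $z$ and in $x$ separately, because changing the signs of rows or columns preserves the norm. Hence $\nu^{-2}$ is nonincreasing in $x\ge0$, and for fixed $x$ its upper level sets in $z$ are symmetric and convex. Apply Anderson's inequality to these sets. It follows that the mean over $r$ of $\nu(yL_{21}-L_{11}r,x)^{-2}$ is nonincreasing in $y\ge0$ as well as in $x\ge0$.

Thus $E_j[\lambda_0/S_{11}\mid S_{11}]$ is nonincreasing in $S_{11}$. Chebyshev's inequality now gives

$$E_j\lambda_0\le E_jS_{11}\cdot E_j[\lambda_0/S_{11}]=N\,E_j[\lambda_0/S_{11}].\qquad\square$$

**LEMMA 2.4.** *For $d\ge3$ and $t>0$,*

$$2+\frac{d-2}{1+t}\le\frac{\beta_d(t)}{\alpha_d(t)}<d. \tag{2.8}$$

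*If $d\ge5$ and $t\le4/5$, then $d\,\alpha_d(t)\ge\beta_d(t)+t/5$.*

PROOF. Put $\gamma=E[B_d(1-B_d)/(1+tB_d)^2]$ and $\mu=E[B_d/(1+tB_d)]$. Then $\alpha_d=\mu+t\gamma$. Integrating the derivative of $x^{1/2}(1-x)^{(d-1)/2}/(1+tx)$ over $(0,1)$ gives $\beta_d=d\,\mu+2t\gamma$. Hence

$$d\,\alpha_d-\beta_d=(d-2)t\gamma .$$

Since $0<\gamma\le\alpha_d/(1+t)$, (2.8) follows. The law of $B_d$ weighted by $B_d(1-B_d)$ has mean $3/(d+4)$. So for $d\ge5$ and $t\le4/5$, Jensen's inequality gives

$$(d-2)\gamma\ge\frac{(d-2)(d-1)}{d(d+2)}\Big(1+\frac{3t}{d+4}\Big)^{-2}\ge\frac{12}{35}\Big(\frac{15}{19}\Big)^2>\frac15.\qquad\square$$

Lemmas 2.2 and 2.3 reduce the problem to one dimension:

$$\Delta_j\ge E_j\lambda_0\cdot E_j[f(T)\Psi_j(T)],\qquad \Psi_j(t)=t\,[q(t)\alpha_d(t)-\beta_d(t)]+\frac{2j}N(1-\varepsilon t). \tag{2.9}$$

The last term is absent when $j=0$.

Let $\rho=2/3$ if $m=3$, and $\rho=4/5$ if $m\ge4$. Then

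$$t^*\le\rho,\qquad mt^*\le4\rho,\qquad \omega:=\frac{5(p-1)}{18(m-1)(p-2)}\le(1-\rho)\frac{p-1}{2(p-2)}\le1-\rho. \tag{2.10}$$

Suppose that $j\ge1$ and $f(t)>0$. Lemma 2.4 gives $tq\alpha_d\ge tq\beta_d/d+(p-2)t^2/(5d)$. Maximizing a quadratic in $t$, and using $d<N$, we find

$$\frac{2j\varepsilon t}N-\frac{(p-2)t^2}{5d}\le\frac{5dj^2\varepsilon^2}{N^2(p-2)}\le\frac{2j}N\,\omega.$$

Therefore

$$\Psi_j(t)\ge\frac{2j}N(1-\omega)-\beta_d(t)\,t\Big(1-\frac{q(t)}d\Big),\qquad j\ge1. \tag{2.11}$$

*Part* (b). Where $f(t)>0$ we have $q\ge p$ and $t\le(p-2)t^*/p$. By (2.8), $\Psi_0>0$ there, so $\Delta_0>0$.

For $j\ge1$, (2.11) gives $\Psi_j\ge(2j/N)(1-\omega-Nt/d)$. Since $d\ge p+2$, (2.10) yields

$$\frac{Nt}d\le\frac{p-2}p\Big(t^*+\frac{mt^*}{p+2}\Big)\le\rho\Big(1+\frac{2p-12}{p(p+2)}\Big).$$

If $p\le6$, this is at most $\rho\le1-\omega$. If $p\ge7$, it is at most $1.1\rho$, while $\omega\le0.6(1-\rho)$, and these two bounds add to $0.6+0.5\rho\le1$. In either case $\Delta_j\ge0$, which proves (b).

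*Part* (a). Put $t_0=\kappa/K\le t^*$. Then $f$ vanishes outside $(0,t_0)$, and on that interval

$$f(t)=K\,\frac{t_0-t}t,\qquad q(t)\ge q_0(t):=\frac{p-2}2\Big(1+\frac{t_0}t\Big).$$

Take $j=0$ first. By (2.8), $\Psi_0\ge t\beta_p(q_0-p)/p$. Hence $\Delta_0$ is at least a positive multiple of

$$\int_0^{t_0}(t_0-t)\,t^{p/2-1}(q_0(t)-p)\,\varphi(t)\,dt,\qquad \varphi(t)=\beta_p(t)(1+t)^{-N/2}.$$

The factor multiplying $\varphi$ is the derivative of $(t_0-t)^2t^{p/2-1}$, which vanishes at both endpoints. Since $\varphi'<0$, integration by parts shows that $\Delta_0>0$.

Now let $j\ge1$. Write $\langle\cdot\rangle$ for the mean under the density on $(0,t_0)$ proportional to $(t_0-t)t^{d/2-2}(1+t)^{-N/2}$. By (2.9) and Lemma 2.1, it suffices to show that $\langle\Psi_j\rangle\ge0$.

Integrating the derivative of $(t_0-t)^2t^{d/2-1}(1+t)^{1-N/2}$ gives

$$(d-2)t_0-(d+2+mt_0)\langle t\rangle+(m-4)\langle t^2\rangle=0.$$

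For $m=3$ this implies

$$\langle t\rangle\le\frac{(d-2)t_0}{d+2+3t_0}. \tag{2.12}$$

Increasing $m$ multiplies the density by a decreasing function of $t$, so (2.12) holds for every $m\ge3$.

The function $\chi(t)=t(1-q_0(t)/d)$ is affine and increasing. By (2.12),

$$\langle\chi\rangle\le\Big(1-\frac{p-2}{2d}\Big)\frac{(d-2)t_0}{d+2+3t_0}-\frac{(p-2)t_0}{2d}\le\frac{2j\,t_0}{d+2+3t_0}.$$

Since $\beta_d$ is decreasing with values in $(0,1]$, Chebyshev's inequality shows that the last expression also bounds $\langle\beta_d\chi\rangle$. So (2.10) and (2.11) give

$$\langle\Psi_j\rangle\ge2j\Big(\frac\rho N-\frac{t_0}{d+2+3t_0}\Big).$$

Finally, $Nt_0\le dt_0+4\rho$, whence

$$\rho(d+2+3t_0)-Nt_0\ge(d-3\rho)(\rho-t_0)+\rho(3\rho-2)\ge0.$$

Thus $\Delta_j\ge0$, and Theorem 1.1 is proved. □

## 3. Proof of Theorem 1.2.

The inequalities (2.5) become equalities when $G$ has rank one, and we approach that case. Take

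$$\theta=0,\qquad \Sigma=CC',\qquad C=\operatorname{diag}(1,\sigma,\dots,\sigma). \tag{3.1}$$

In this section $N=p+m$ and $H=\beta_p/\alpha_p$.

**LEMMA 3.1.** *For every estimator* (1.1), *as $\sigma\to\infty$ in* (3.1),

$$(\operatorname{tr}\Sigma)[\mathcal R(\delta^g)-1]\to(m+1)\Lambda(g),\qquad \Lambda(g):=E_0\big[T\alpha_p(T)\,g(T)\{g(T)-2H(T)\}\big].$$

PROOF. The left side equals $E_0[g(T)^2J-2g(T)\lambda T]$. As $\sigma\to\infty$, we have $G\to R^{-1}e_1e_1'$. Put $s=1/(S^{-1})_{11}$ and $B=s\,(u'R^{-1}e_1)^2$. By (2.4),

$$\lambda\to\frac s{1+TB},\qquad J\to\frac{sT(1+T)B}{(1+TB)^2}.$$

By Lemma 2.1, the variables $s\sim\chi^2_{m+1}$, $B\sim B_p$ and $T$ are independent. Also $\lambda\le W_{11}\le S_{11}$ and $J\le\lambda T$. So the integrand is bounded by a constant times $S_{11}(1+1/T)$, and dominated convergence applies. □

Thus $\Lambda(g_1)>\Lambda(g_2)$ implies that $\mathcal R(\delta^{g_1})>\mathcal R(\delta^{g_2})$ at (3.1) for all large $\sigma$. With $f$ and $q$ as in Section 2,

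$$\Lambda(g)-\Lambda(g\wedge K)=2E_0\big[T\alpha_p(T)f(T)\{q(T)-H(T)\}\big]. \tag{3.2}$$

*Part* (b). Choose $K'$ with $K<K'<p$. Let $\kappa=k/n^*$ and $h(t)=\min(1/t,K'/\kappa)$. This $h$ satisfies Gleser's conditions, and $g(t)=\min(\kappa/t,K')$. Here $f>0$ exactly on $(0,\kappa/K)$, and $q\le K'$. By (2.8), $H>K'$ on that interval once $k$ is small. Then (3.2) is negative, which proves (b).

The other two parts rest on the following lemma.

**LEMMA 3.2.** *Let $\kappa,K>0$ satisfy*

$$K+\frac{2K+(m+2)\kappa/2}{p-2}\le2+\frac{(p-2)K}{K+\kappa}, \tag{3.3}$$

*and put $g_0(t)=\kappa/t$. Then $\Lambda(g)>\Lambda(g_0)$ whenever $0\le g\le g_0\wedge K$.*

PROOF. Put $t_0=\kappa/K$ and $H_0(t)=2+(p-2)/(1+t)$. By (2.8), $H\ge H_0$, and the right side of (3.3) is $H_0(t_0)$.

Let $\langle\cdot\rangle$ now denote the mean under the density on $(0,t_0)$ proportional to $(t_0-t)t^{p/2-1}(1+t)^{-N/2}\alpha_p(t)$. For $g_0$, the quantity (3.2) is a positive multiple of $\langle q-H\rangle$, where $q(t)=K+K(t_0-t)/(2t)$.

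The function $(1+t)\alpha_p(t)$ is nondecreasing, because $(1+t)/(1+tB_p)$ is. Integration by parts therefore gives

$$\int_0^{t_0}(1+t)\alpha_p(t)\,\frac{d}{dt}\big[(t_0-t)^2t^{p/2-1}(1+t)^{-N/2}\big]\,dt\le0.$$

Carrying out the differentiation, we obtain

$$\frac{p-2}2\Big\langle\frac{t_0-t}t\Big\rangle\le2+\Big\langle2t+\frac{m+2}2(t_0-t)\Big\rangle\le2+\frac{m+2}2\,t_0.$$

So $\langle q\rangle$ is at most the left side of (3.3), while $\langle H\rangle>H_0(t_0)$. Hence $\Lambda(g_0\wedge K)>\Lambda(g_0)$.

Condition (3.3) also gives $K<H_0(t_0)$. Since $H_0(t)$ decreases and $tH_0(t)$ increases, it follows that $g_0\wedge K\le H_0\le H$ everywhere. The function $x(x-2H)$ decreases on $[0,H]$, so $\Lambda(g)\ge\Lambda(g_0\wedge K)$. □

*Part* (a). As $\kappa\to0$, the two sides of (3.3) tend to $pK/(p-2)$ and $p$. If $K<p-2$, then (3.3) holds for all small $\kappa$, and Lemma 3.2 applies.

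*Part* (c). Condition (1.3) says that $(m+2)\kappa\le2(p-2)$. So (3.3) follows from

$$K+\frac{2K}{p-2}\le1+\frac{(p-2)K}{K+\kappa}. \tag{3.4}$$

If $K=(p-2)/2$, then $K+\kappa\le p-2$ and (3.4) holds. If $K=p-3-\kappa>0$, the right side of (3.4) is $1+K+K/(p-3)$, and (3.4) holds again.

Take $K=\max\{(p-2)/2,\ p-3-\kappa\}$. If $\sup g\le K$, Lemmas 3.1 and 3.2 give $\mathcal R(\delta^g)>\mathcal R(\delta_c)$ at (3.1) for large $\sigma$, contrary to hypothesis. □

## 4. Proof of Corollary 1.3.

For $p\ge4$ we have $1\le(p-2)/2$, so Theorem 1.2(c) gives the assertion. For $p=3$ the level $p-2$ equals 1, and the assertion follows from Theorem 1.1(a) and the next lemma.

**LEMMA 4.1.** *Let $p\ge3$ and $c>0$. Then* (1.2) *holds if $n\ge p+3$ and $\delta_c$ is minimax. It also holds if $n\ge p+2$ and $c\le c_{n,p}$.*

PROOF. Let $D(y)$ be the divergence of the field $y\mapsto V^{-1}y/(y'V^{-1}y)$. Integration by parts [Gleser (1979), Equation (2.2)] gives

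$$(\operatorname{tr}\Sigma)[\mathcal R(\delta_c)-1]=E\psi(Y),\qquad \psi(y)=E\big[\kappa^2J/T^2-2\kappa\lambda D(y)\mid Y=y\big].$$

The function $\psi$ is homogeneous of degree $-2$. It is continuous away from 0 by dominated convergence, since $\lambda\|V^{-1}\|$ is bounded and $1/T\le\operatorname{tr}V/|y|^2$. Hence $\eta^2E\psi(Y)\to\psi(e_1)$ as $\eta\to\infty$, and minimaxity forces $\psi(e_1)\le0$.

Apply the partitioned Wishart law to $V$, so that now $s=1/(V^{-1})_{11}\sim\chi^2_m$. Block inversion gives

$$D(e_1)=s\operatorname{tr}V_{22}^{-1}-1-l'V_{22}^{-1}l,\qquad\text{and}\qquad E\operatorname{tr}V_{22}^{-1}=\frac{p-1}{m-1}.$$

Take $C$ as in (3.1), and let $\sigma\to\infty$. At $y=e_1$ we have $T=1/s$, $\lambda\le s$ and $J\le1$, while $\lambda\to s$ and $J\to1$. Thus

$$\kappa^2m(m+2)-2\kappa m\Big[\frac{(m+1)(p-1)}{m-1}-1\Big]\le0 .$$

Since $p\le3(p-2)$, this implies

$$\kappa\le\frac{2[(p-2)m+p]}{(m-1)(m+2)}\le(p-2)\frac{2(m+3)}{(m-1)(m+2)}.$$

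For $m\ge4$ the last fraction is at most $16/(5m)$. This proves the first statement.

For $c\le c_{n,p}$, Berger et al. (1977) establish their inequality (2.7), which is Equation (2.15) of Gleser (1979) with $r\equiv1$. Its case $\Sigma^*=I$ reads

$$\kappa\,E[\lambda_1(V)s]\le2E[\lambda_1(V)D(e_1)].$$

Our field is homogeneous of degree $-1$ and has normal component 1 on the unit sphere. By the divergence theorem, $D$ has mean $p-2$ over that sphere. Orthogonal invariance of the law of $V$ then shows that the right side equals $2(p-2)E\lambda_1(V)$.

For fixed $l$ and $V_{22}$, the root $\lambda_1(V)$ is nondecreasing in $s$. By Chebyshev's inequality, the left side is at least $\kappa mE\lambda_1(V)$. Hence $\kappa\le2(p-2)/m\le(p-2)t^*$. □

## 5. Remarks.

Lemma 3.1 explains why the analogy with the positive-part rule fails. Suppose that $\theta=0$ and that one root of $Q\Sigma$ is far smaller than the others. The linear term in the risk then gains from all $p$ directions, but only one direction contributes to the quadratic term. The best value of $g$ near the origin is accordingly $H(0)=p$ rather than 1.

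Truncating at 1 can forfeit a substantial share of the saving over $X$ at such points, although the saving itself is small there relative to $\operatorname{tr}(Q\Sigma)$. If $g\le1$, then $-n^*\Lambda(g)\le2n^*E_0T=2p$. For $\delta_c$, on the other hand, $-n^*\Lambda\to2c-c^2/[p(p-2)]$ as $n\to\infty$. At the upper end of (1.3), the limiting ratio of the two savings is therefore at most $p^2/[2(p-1)(p-2)]$, which is close to one half for large $p$.

Gleser's argument removed the singularity of $\delta_c$ at the price of lowering the constant from $c_{n,p}$ to $k_{n,p}$. That price need not be paid. By Theorem 1.1(a) and Lemma 4.1, the nonsingular rule

$$X-\min\Big\{\frac{c}{n^*T},\ p-2\Big\}\lambda_1(QW)\,Q^{-1}W^{-1}X$$

is minimax for all $0<c\le c_{n,p}$, and is strictly better than $\delta_c$ everywhere. It belongs to Gleser's class.

The levels $p-2$ and $p$ are sharp as levels valid throughout (1.2). For a single $c$ satisfying (1.3), we have shown that truncation of $\delta_c$ succeeds when $K\ge p-2$ and fails when $K\le\max\{(p-2)/2,\ p-3-c/n^*\}$. We have not located the exact transition between these bounds. Nor have we treated the rule that takes positive parts separately along the principal axes of $W$, which is not of the form (1.1).
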